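# Two Recomputations Give Vanishing Loss for Overbooking over an Airline Network with Generic Fares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much an overbooking airline loses against a benchmark that knows all requests in advance but not the show up decisions. We fix the network, take show up probabilities strictly between zero and one and Poisson arrival rates bounded away from zero and infinity, and let the length $n$ of the horizon grow. The best earlier guarantees that we know are $O(\sqrt n)$ on networks and $O(1)$ on a single leg. We show that the total loss can tend to zero. If denied boardings are chosen at minimum cost and the fares avoid finitely many hyperplanes, then a policy that recomputes its controls twice loses $O(n^{-1/6})$, uniformly in the capacities. Sharper bounds hold if the capacities grow in proportion to $n$ and the deterministic linear program is nondegenerate. Randomized bid prices, supplemented by booking limits for the itineraries they close, then lose $O(n^{2^{-K}-1/2}(\log n)^{1-2^{-K}})$ with any fixed number $K$ of recomputations, and $O(n^{-1/2})$ with $O(\log\log n)$ recomputations. These two bounds also hold when the gates deny boarding one after another. Under minimum cost denials, both are tight on every nondegenerate instance in which a fully accepted itinerary uses a binding leg. We count recomputations, not running time.

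---

An airline does not reoptimize its network after every booking. It computes bid prices or booking limits, lets them run, and revises them on a few occasions before departure. With overbooking, these controls must balance revenue against the cost of denying boarding, and this cost depends on how many reservations show up across the network.

Kunnumkal and Topaloglu (2010) tune randomized bid prices against the expected profit, without committing to a particular rule for denying boarding. They prove convergence to a stationary point, and in their experiments three recomputations can beat ten recomputations of the usual linear programming methods. Their work raises two questions. How close to optimal can an occasionally revised policy be, and how many revisions does it need?

We answer these questions for a fixed network with a large volume $n$ of demand. The expected profit is of order $n$, and the usual goal is a loss that stays bounded as $n$ grows. When every reservation shows up, a bounded loss is in general the best possible. We show that no-shows remove this barrier. They smooth the expected profit, so that missing the ideal number of reservations by $d$ costs about $d^2/\sqrt n$ instead of $d$. A policy that last looks at the network $t$ time units before departure misses by about $\sqrt t$, which suggests a loss of $t/\sqrt n$.

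The difficulty is that only about $t$ decisions remain after that last look. For the loss to vanish, we need $t$ much smaller than $\sqrt n$, so the policy must already be that close to the hindsight optimal plan. This plan solves an integer problem with a nonconcave objective, and it could jump when the demand changes slightly. Much of our work goes into controlling such jumps.

Our contributions, under the standing assumptions of Section 2, are the following. 1) With minimum cost denials and fares outside finitely many hyperplanes, two recomputations give a loss of $O(n^{-1/6})$ on every network and for all capacities. The show up probabilities and penalties may differ by itinerary (Theorem 6). 2) When the deterministic linear program is nondegenerate, we obtain faster rates from randomized bid prices with booking limits on the closed itineraries. The penalty need not be convex, but near the deterministic solution it must depend only on the loads of the binding legs and on the closed itineraries (Theorem 9 and Corollary 10). 3) With minimum cost denials, we prove matching lower bounds on every nondegenerate instance in which a fully accepted itinerary uses a binding leg (Theorem 13). On these instances, the best possible loss has the following order.

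| Recomputations | 0 | 1 | 2 | 3 | Unlimited |
|---|---|---|---|---|---|
| Loss | $n^{1/2}$ | $(\log n)^{1/2}$ | $n^{-1/4}(\log n)^{3/4}$ | $n^{-3/8}(\log n)^{7/8}$ | $n^{-1/2}$ |

Thus, on these instances, two is exactly the number of recomputations needed for the loss to vanish. Their timing is essential, since any fixed number $K$ of equally spaced recomputations loses order $\sqrt n/(K+1)$.

Section 1 discusses earlier work and Section 2 gives the model. Section 3 establishes two smoothing properties. Section 4 treats arbitrary capacities, Section 5 treats nondegenerate problems and Section 6 proves the lower bounds. Section 7 concludes.

## 1 Review of Related Literature

Bertsimas and Popescu (2003) obtain bid prices for network overbooking from a deterministic linear program. Erdelyi and Topaloglu (2010) decompose the dynamic program by the legs. Kunnumkal, Talluri and Topaloglu (2012) give an asymptotically tight randomized linear program, and Dai, Kleywegt and Xiao (2019) prove a loss of $O(\sqrt n)$ in a network model that also has cancellations.

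The closest result is due to Freund and Zhao (2023). For a single leg with a common penalty, they prove a loss of $O(1)$ against the benchmark that we use, uniformly in the capacity, with a policy that reoptimizes in every period. They leave itinerary dependent penalties open. They also point out that the sensitivity of the hindsight optimal plan to the demand is hard to bound, and they avoid it by using index solutions. Proposition 5 gives such a bound on networks. We borrow their idea of planning on a simulated demand vector. Their result allows tied fares, which Theorem 6 does not.

Without overbooking, Reiman and Wang (2008) obtain a loss of $o(\sqrt n)$ from one recomputation. Jasin and Kumar (2012) obtain a bounded loss for nondegenerate problems, and show that each additional recomputation halves the exponent. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded losses without nondegeneracy, and Li, Wang and Zhang (2024) study a limited number of recomputations. Our shrinking schedules and our corrections to the acceptance probabilities follow this literature, as does the idea of postponing the decisions that hindsight might reverse. None of its bounds tends to zero.

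Two of our tools have relatives elsewhere. The bound for a shifted binomial distribution in Lemma 1 is standard. The variance inequality in Lemma 3 is similar in spirit to stability estimates in optimal transport, such as those of Delalande and Mérigot (2023).

## 2 Problem Formulation

We use the model of Kunnumkal and Topaloglu (2010) with a scale parameter $n$. The sets of legs and itineraries are $\mathcal L$ and $\mathcal J$. Requests arrive over $[0,n]$ according to independent Poisson processes with rates $\Lambda_j(t/n)$, where $0<\underline\Lambda\le\Lambda_j(\cdot)\le\bar\Lambda<\infty$. The total number $N_j$ of requests for itinerary $j$ has mean $n\lambda_j$, where $\lambda_j=\int_0^1\Lambda_j(t)\,dt$. Each request must be accepted or rejected on arrival.

A reservation for itinerary $j$ shows up independently with probability $q_j\in(0,1)$, in which case it pays $f_j>0$. If it boards, then it uses $a_{ij}\in\mathbb Z_+$ of the $c_i\in\mathbb Z_+$ seats on leg $i$. Denying it boarding costs $\gamma_j>f_j$. We let $A=(a_{ij})$, with columns $a_j$, and $Q=\operatorname{diag}(q_j)$. We write $|\cdot|$ for the $\ell_1$ norm, $e_j$ for a unit vector and $\Delta_jh(s)=h(s+e_j)-h(s)$. The vector $d_{\mathcal S}$ agrees with $d$ on $\mathcal S$ and is zero elsewhere.

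If the vector of show ups is $s$, then the profit is $V(s)=f\cdot s-p(s)$. The penalty $p$ may depend on $n$ and $c$. We always assume that $p(0)=0$ and that the differences $\Delta_jp$ are uniformly bounded. There are two main examples. The *minimum cost rule* has the penalty
$$p^\circ(s)=\min\{\gamma\cdot z:\ A(s-z)\le c,\ 0\le z\le s,\ z\text{ integer}\},\tag{1}$$
which satisfies $0\le\Delta_jp^\circ\le\gamma_j$. The *gate by gate rule* takes the legs in a fixed order. Each leg denies boarding according to a fixed priority list of itineraries until its load fits, and the denied passengers leave all legs. This rule composes a fixed number of Lipschitz maps, so its penalty also has bounded differences.

A *plan* is a vector $u\in\mathbb Z_+^{\mathcal J}$ of reservations. Its show ups $S(u)$ have independent binomial components with parameters $(u_j,q_j)$. We define
$$G(u)=\mathbb E\{V(S(u))\},\qquad H(m)=\max\{G(u):0\le u\le m\},$$
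and let $u^*(m)$ be a maximizer chosen by any fixed rule. Our policies are allowed to evaluate $u^*(\cdot)$. A plan $u$ is *$\varepsilon$-optimal for $m$* if $u\le m$ and $G(u)\ge H(m)-\varepsilon$. A policy that ends with reservations $U$ earns $\mathbb E\{G(U)\}$, and we measure it by
$$\mathrm{Loss}=\mathbb E\{H(N)-G(U)\}.$$
The quantity inside the expectation is nonnegative. In particular, the loss bounds the gap to the optimal dynamic policy.

If all reservations showed up, then the loss could not vanish in general. Take one leg with two fares and a capacity between the high fare demand and the total demand. The hindsight optimum accepts every high fare request and fills the leg exactly. No policy can do this both when the last unit of time brings one high fare request and when it brings no request, and any deviation costs a constant.

A *policy with $K$ recomputations* has times $0=T_0\le T_1\le\dots\le T_K\le n$. At $T_k$, it sees the entire history and chooses $T_{k+1}$. Until the next recomputation, its decision on a request for itinerary $j$ may depend on that history, on the requests for $j$ seen so far and on a random seed. This class contains time varying and randomized bid prices, as well as separate booking limits for the itineraries. It excludes controls that monitor the leg loads continuously.

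We use $C$ and $\kappa$ for positive constants that may change from line to line. They depend on the fixed data and on the constants in our assumptions, but not on $n$. All statements are for sufficiently large $n$. An event has *overwhelming probability* if its complement has probability at most $C\exp(-n^\kappa)$. For example, $N$ lies with overwhelming probability in
$$\mathcal M=\{m\in\mathbb Z_+^{\mathcal J}:|m_j-n\lambda_j|\le n^{0.55}\text{ for all }j\}.$$
Since $|G(u)|\le C|u|$, the random variables in our loss bounds are bounded by polynomials in $n$ and in Poisson variables with mean $O(n)$. By the Cauchy–Schwarz inequality, the complement of an overwhelming event contributes $O(1/n)$ to their expectations.

## 3 Smoothing by Show Ups and by Demand

The first lemma shows that the expected profit is smooth in every itinerary that has many reservations.

**Lemma 1** *Let $h:\mathbb Z_+^{\mathcal J}\to\mathbb R$ have bounded first differences and let $\bar h(u)=\mathbb E\{h(S(u))\}$. Then $\Delta_k\bar h(u)=q_k\,\mathbb E\{\Delta_kh(S(u))\}$. For fixed $\eta>0$ and all $j,k,l\in\mathcal J$,*
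$$|\Delta_j\Delta_k\bar h(u)|\le \frac C{\sqrt n}\ \text{ if }u_j\ge\eta n,\qquad|\Delta_l\Delta_j\Delta_k\bar h(u)|\le \frac Cn\ \text{ if }u_j,u_l\ge\eta n.$$

**Proof** One more reservation adds an independent Bernoulli variable, which gives the identity. Let $X$ be binomial with at least $\eta n/3$ trials and success probability $q_j$. Its distribution is unimodal, so every bounded $\phi$ satisfies
$$|\mathbb E\{\phi(X+1)-\phi(X)\}|\le2\sup|\phi|\,\max_x\mathbb P\{X=x\}\le C\sup|\phi|/\sqrt n.$$
Applying this bound to $\Delta_kh$ in coordinate $j$ gives the first inequality. For the second, we apply it twice, using the independent variables $S_j(u)$ and $S_l(u)$. If $l=j$, then we split $S_j(u)$ into two independent halves. $\square$

Fix a time $n-t$ and write $N=X+Y$, where $Y$ counts the requests after that time. At time $n-t$, a policy can draw an independent copy $\hat Y$ of $Y$. We call $\hat N=X+\hat Y$ a *simulated completion*. The next lemma shows that its error is almost unpredictable from $\hat N$ itself.

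**Lemma 2** *The vectors $\hat N$ and $N$ have the same distribution, and $\mathbb E\{|N-\hat N|^2\}\le Ct$. For every bounded function $\phi$ and every $j$,*
$$|\mathbb E\{\phi(\hat N)(N_j-\hat N_j)\}|\le C\sup|\phi|\;t/\sqrt n.$$

**Proof** The first two claims are immediate. Let $\mu_j=\mathbb E\{Y_j\}\le\bar\Lambda t$. Given $\hat N$, the variable $Y_j$ still has mean $\mu_j$, whereas $\hat Y_j$ is binomial with mean $\mu_j\hat N_j/(n\lambda_j)$. Therefore, $\mathbb E\{N_j-\hat N_j\mid\hat N\}=\mu_j(1-\hat N_j/(n\lambda_j))$. The expected absolute value of this expression is at most $\mu_j/\sqrt{n\lambda_j}$. $\square$

## 4 Vanishing Loss for Arbitrary Capacities

In this section, neither the constants nor the required size of $n$ depend on $c$. We make two assumptions.

**(A1)** There is a finite set $\mathcal R\subset\mathbb R^{\mathcal J}$, independent of $n$ and $c$, and there are intercepts $\beta_r$ such that $\rho(s)=\max_{r\in\mathcal R}\{r\cdot s+\beta_r\}$ satisfies $|p(s)-\rho(s)|\le C$ on $\mathbb Z_+^{\mathcal J}$.

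**(A2)** For nonempty $\mathcal R'\subseteq\mathcal R$ and $\mathcal I\subseteq\mathcal J$, let $\mathcal E(\mathcal R',\mathcal I)$ be the subspace of vectors $v$ such that $v_{\mathcal I}=0$ and $r\cdot v$ is the same for all $r\in\mathcal R'$. Each nonzero subspace of this form contains a vector $v$ with $(f-r)\cdot v\neq0$ for $r\in\mathcal R'$.

The minimum cost rule satisfies (A1) with $\rho$ equal to the value of the linear relaxation of (1), since rounding $z$ up costs at most $|\gamma|$. By duality,
$$\rho(s)=\max_\pi\Big\{\sum_{j}\min\{\gamma_j,a_j\cdot\pi\}\,s_j-c\cdot\pi\Big\},\tag{2}$$
where $\pi\ge0$ ranges over the leg multipliers at the vertices of the dual polyhedron. These vertices depend only on $A$ and $\gamma$.

Assumption (A2) excludes ties, and it holds for all fares outside finitely many hyperplanes. On a single leg with one seat per passenger and a common penalty, it says that the fares are distinct.

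We begin with a Gaussian approximation. Let $\zeta^u$ have independent centered normal components with variances $u_jq_j(1-q_j)$, and define the concave function $\Phi_u(x)=f\cdot x-\mathbb E\{\rho(x+\zeta^u)\}$ on $\mathbb R^{\mathcal J}$. By the first result in Appendix B, we can couple $S(u')$ and $Qu'+\zeta^{u'}$ at a bounded expected distance. We can also couple $\zeta^{u'}$ and $\zeta^u$ at an expected distance of at most $C\sqrt{|u-u'|}$. Therefore,
$$|G(u')-\Phi_u(Qu')|\le C\big(1+\sqrt{|u-u'|}\big).\tag{3}$$

We say that $r$ is *$\delta$-active* at $y$ if $r\cdot y+\beta_r\ge\rho(y)-\delta$. The next lemma shows that if $\rho$ is nearly affine on average in some direction, then its increment in that direction is nearly constant.

**Lemma 3** *Assume (A1) and let $\zeta=\zeta^u$ with $|u|\le Cn$. For $x,w\in\mathbb R^{\mathcal J}$, define*
$$D=\rho(x+w+\zeta)-\rho(x-w+\zeta),\qquad\Xi=\rho(x+w+\zeta)+\rho(x-w+\zeta)-2\rho(x+\zeta).$$
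*If $r$ is $\delta$-active at $x+\zeta$, then $|D-2r\cdot w|\le\Xi+2\delta$. Furthermore, $\operatorname{Var}(D)\le C\sqrt n\;\mathbb E\{\Xi\}$.*

**Proof** Let $g_\pm\ge0$ be the gap between $\rho$ and the affine piece $r$ at $x\pm w+\zeta$. We have $g_++g_-\le\Xi+2\delta$ and $D-2r\cdot w=g_+-g_-$, which proves the first claim.

Let $\mathcal S=\{2r\cdot w:r\in\mathcal R\}$. The first claim with $\delta=0$ gives $\operatorname{dist}(D,\mathcal S)\le\Xi$. Define $\Theta(y)=\int_0^y\operatorname{dist}(y',\mathcal S)\,dy'$. The points of $\mathcal S$ cut any interval into at most $|\mathcal R|+1$ pieces, and a piece of length $l$ contributes at least $l^2/4$ to this integral. Hence,
$$|\Theta(y)-\Theta(y')|\ge\frac{(y-y')^2}{4(|\mathcal R|+1)}.$$

Write $\zeta$ as a linear image of a standard normal vector. As a function of this vector, $D$ is $C\sqrt n$-Lipschitz, so the gradient of $\Theta(D)$ has norm at most $C\sqrt n\,\Xi$ almost everywhere. If $D'$ is an independent copy of $D$, then the second result in Appendix B gives
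$$2\operatorname{Var}(D)=\mathbb E\{(D-D')^2\}\le C\,\mathbb E\{|\Theta(D)-\Theta(D')|\}\le C\sqrt n\;\mathbb E\{\Xi\}.\qquad\square$$

We can now show that nearly optimal plans are close to each other.

**Lemma 4** *Assume (A1) and (A2). If $m\in\mathcal M$ and $u'$ is $\varepsilon$-optimal for $m$, then*
$$|u'-u^*(m)|\le C\big(n^{1/3}+\varepsilon+n^{1/4}\sqrt\varepsilon\big).$$

**Proof** Let $u=u^*(m)$ and $d=|u'-u|$, and assume that $d\ge1$. Put $x=Q(u+u')/2$, $w=Q(u'-u)/2$, $\Phi=\Phi_u$ and
$$\mathcal X=\{y:0\le y\le Qm,\ |y-x|\le d\}.$$
Rounding $Q^{-1}y$ down and using (3) gives $\Phi(y)\le H(m)+C\sqrt d$ on $\mathcal X$. By (3) and concavity, $\Phi$ is at least $H(m)-\varepsilon-C\sqrt d$ at $x-w$, $x$ and $x+w$. Thus, for $\varepsilon'=C(\varepsilon+\sqrt d)$ with a suitable constant,
$$\Phi(y)\le\Phi(x)+\varepsilon'\ \text{ on }\mathcal X,\qquad\mathbb E\{\Xi\}=2\Phi(x)-\Phi(x+w)-\Phi(x-w)\le\varepsilon'.\tag{4}$$

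By (A2), there is $\kappa_0>0$ such that each nonzero $\mathcal E(\mathcal R',\mathcal I)$ contains a vector $v$ with $|v|=1$ and $(f-r)\cdot v\ge\kappa_0$ on $\mathcal R'$. Let $\bar r$ bound all $|r_j|$ and $|f_j-r_j|$, and let $\eta=\kappa_0/(2\kappa_0+2\bar r)$. By (4), Lemma 3 and the Markov and Chebyshev inequalities, there is a set $\Omega$ of values of $\zeta$, with probability at least $1-\eta$, on which
$$\Xi\le C\varepsilon',\qquad|D-\mathbb E\{D\}|\le Cn^{1/4}\sqrt{\varepsilon'}.\tag{5}$$

Let $\sigma=4\varepsilon'/\kappa_0$, and suppose first that $\sigma\le d$. Let $\mathcal R'$ consist of those $r$ that are $2\bar r\sigma$-active at $x+\zeta$ for some $\zeta\in\Omega$. Let $\mathcal I$ consist of those $j$ with $x_j<\sigma$ or $x_j>q_jm_j-\sigma$. We claim that $\mathcal E(\mathcal R',\mathcal I)=\{0\}$.

Otherwise, take $v$ as above and note that $x+\sigma v\in\mathcal X$. For $\zeta\in\Omega$, a piece $r$ that attains $\rho(x+\sigma v+\zeta)$ is $2\bar r\sigma$-active at $x+\zeta$, so it belongs to $\mathcal R'$. It also satisfies $\rho(x+\sigma v+\zeta)\le\rho(x+\zeta)+\sigma\,r\cdot v$. Therefore, moving from $x$ to $x+\sigma v$ raises the integrand of $\Phi$ by at least $\kappa_0\sigma$ on $\Omega$, and lowers it by at most $\bar r\sigma$ elsewhere. This raises $\Phi$ by at least $\kappa_0\sigma/2=2\varepsilon'$, contradicting (4).

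Since the subspace is trivial and there are only finitely many choices of $(\mathcal R',\mathcal I)$,
$$|w|\le C\Big(\max_{r,r'\in\mathcal R'}|(r-r')\cdot w|+|w_{\mathcal I}|\Big).$$
For $j\in\mathcal I$, we have $|w_j|\le\sigma$, because both $x+w$ and $x-w$ lie between $0$ and $Qm$. For $r\in\mathcal R'$, Lemma 3 and (5) give $|2r\cdot w-\mathbb E\{D\}|\le C(\varepsilon'+n^{1/4}\sqrt{\varepsilon'})$.

It follows that $d\le C(\varepsilon'+n^{1/4}\sqrt{\varepsilon'})$, which is also true when $\sigma>d$. Hence,
$$d\le C\big(\varepsilon+n^{1/4}\sqrt\varepsilon+\sqrt d+n^{1/4}d^{1/4}\big),$$
and solving for $d$ gives the result. $\square$

The demand fluctuates on the scale $\sqrt n$. The next proposition shows that the jumps of the hindsight optimal plan are much smaller.

**Proposition 5** *Assume (A1) and (A2). For all $m,m'\in\mathcal M$, we have $|u^*(m)-u^*(m')|\le C(n^{1/3}+|m-m'|)$.*

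**Proof** By moving from $m$ to $m'$ in steps, it is enough to treat $|m-m'|\le n^{1/3}$. Let $u=u^*(m)$ and $u'=u^*(m')$. Since $G$ is Lipschitz, the componentwise minimum of $u'$ and $m$ is $Cn^{1/3}$-optimal for $m$. Lemma 4 gives the preliminary bound $|u-u'|\le Cn^{5/12}$.

Set $z_j=m_j-m'_j$ if $u_j\ge n\lambda_j/2$, and $z_j=0$ otherwise. The preliminary bound ensures that $0\le u'+z\le m$ and $0\le u-z\le m'$. In particular, $G(u-z)\le G(u')$, so that
$$H(m)-G(u'+z)\le[G(u)-G(u-z)]-[G(u'+z)-G(u')].$$
Let $d=|u'+z-u|$. The right side is a signed sum of $|z|\,d$ differences $\Delta_j\Delta_kG$, each taken at a point whose $j$th component is at least $n\lambda_j/4$. By Lemma 1, it is at most $Cd\,n^{-1/6}$.

Applying Lemma 4 to $u'+z$ gives $d\le C(n^{1/3}+d\,n^{-1/6}+n^{1/6}\sqrt d)$. Thus, $d\le Cn^{1/3}$. $\square$

We now describe the policy. Let $m^0=\lfloor n\lambda\rfloor$ and $\mathcal J_+=\{j:u_j^*(m^0)\ge n\lambda_j/2\}$. The default decision is to accept the itineraries in $\mathcal J_+$ and to reject the others. We call the opposite decision an *exception*. The plan $u^*(m)$ makes $y_j(m)$ exceptions for itinerary $j$, where $y_j(m)=m_j-u_j^*(m)$ on $\mathcal J_+$ and $y_j(m)=u^*_j(m)$ elsewhere.

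By Proposition 5, there is $C_0>0$ such that $|y(m)-y(m')|\le C_0n^{1/3}$ whenever $m,m'\in\mathcal M$ and $|m-m'|\le n^{1/3}$. The policy keeps a quota for each itinerary. It makes an exception whenever doing so keeps the cumulative number of exceptions within the current quota.

**Algorithm 1**

**Step 1.** At time zero, set the quotas to $y_j(m^0)-n^{0.56}$.

**Step 2.** At time $n-n^{0.6}$, draw a simulated completion $\hat N^1$ and set the quotas to $y_j(\hat N^1)-C_0n^{1/3}$.

**Step 3.** At time $n-4C_0n^{1/3}/\underline\Lambda$, draw a new simulated completion $\hat N$ and set the quotas to $y_j(\hat N)$.

**Theorem 6** *Under (A1) and (A2), Algorithm 1 uses two recomputations and has $\mathrm{Loss}\le Cn^{-1/6}$, where $C$ does not depend on the capacities. In particular, this holds under the minimum cost rule for all fares outside finitely many hyperplanes determined by $A$ and $\gamma$.*

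**Proof** The difference $\hat N^1-\hat N$ is the difference of two Poisson vectors with the same mean, which is $O(n^{0.6})$. Thus, with overwhelming probability, $N,\hat N^1,\hat N\in\mathcal M$ and $|\hat N^1-\hat N|\le n^{1/3}$.

On this event, Proposition 5 shows that the three quotas of each itinerary are nondecreasing, with increments of at most $2n^{0.56}$ and $2C_0n^{1/3}$. The first quota is at most $n\lambda_j/2$. With overwhelming probability, the three time segments contain at least $n\lambda_j/2$, $2n^{0.56}+1$ and $2C_0n^{1/3}+1$ requests for each itinerary $j$. The policy then makes exactly $y(\hat N)$ exceptions, so that
$$U=u^*(\hat N)+d,\qquad d=(N-\hat N)_{\mathcal J_+}.$$
The components of $u^*(\hat N)$ and $U$ in $\mathcal J_+$ are at least $n\lambda_j/4$. Therefore, Lemma 1 gives
$$G(U)\ge H(\hat N)+\sum_{j\in\mathcal J_+}\Delta_jG(u^*(\hat N))\,(N_j-\hat N_j)-\frac{C|N-\hat N|^2}{\sqrt n}.$$
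The coefficients in the sum are bounded functions of $\hat N$, and $\mathbb E\{H(\hat N)\}=\mathbb E\{H(N)\}$. Taking expectations and using Lemma 2 with $t=4C_0n^{1/3}/\underline\Lambda$ completes the proof. $\square$

## 5 Bid Price Policies for Nondegenerate Problems

We now drop (A1) and (A2). Instead, we assume that $|c-n\bar c|\le C$ for a fixed vector $\bar c$, and consider the deterministic linear program
$$\max\{f\cdot Qw:\ AQw\le\bar c,\ 0\le w\le\lambda\}.\tag{6}$$
Let $w^*$ be an optimal solution and $x^*$ be optimal bid prices, that is, optimal multipliers of the capacity constraints. Put $\bar f_j=f_j-a_j\cdot x^*$. Let $\mathcal F$, $\mathcal B$ and $\mathcal Z$ contain the itineraries with $w_j^*=\lambda_j$, $0<w_j^*<\lambda_j$ and $w^*_j=0$, respectively. We call them *fully accepted*, *marginal* and *closed*, and let $\mathcal P=\mathcal F\cup\mathcal B$. We use $A_0$ and $c_0$ for the rows of $A$ and $c$ that correspond to the binding legs.

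**(B1)** Problem (6) is nondegenerate. That is, $x_i^*>0$ on the binding legs, $\bar f_j>0$ on $\mathcal F$, $\bar f_j<0$ on $\mathcal Z$, and the columns of $A_0$ in $\mathcal B$ form an invertible matrix.

**(B2)** We have $p\ge p^\circ$, and $p(s)=0$ whenever $As\le c$.

**(B3)** For some $\eta>0$, the penalty depends only on $A_0s$ and $s_{\mathcal Z}$ in the region $|s-nQw^*|\le\eta n$.

Assumption (B1) holds for almost every $(f,\bar c)$. Both rules in Section 2 satisfy (B2), since they choose feasible denials. They also satisfy (B3) for small $\eta$. In that region, the other legs are not overloaded and only $O(\eta n)$ passengers are denied, so no itinerary in $\mathcal P$ runs out of passengers to deny.

Since $\bar f_j=0$ on $\mathcal B$, we can write
$$G(u)=x^*\cdot c+\sum_{j\in\mathcal F}\bar f_jq_ju_j+\Gamma(u),\qquad\Gamma(u)=\mathbb E\{W(S(u))\},\tag{7}$$
where $W(s)=x^*\cdot(As-c)+\bar f\cdot s_{\mathcal Z}-p(s)$. Let $\ell(u)=A_0Qu-c_0$ be the expected excess load on the binding legs.

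For a vector $d$, let $b(d)$ be the unique vector supported on $\mathcal B$ with $A_0Q\,b(d)=A_0Q\,d_{\mathcal P}$. For $j\in\mathcal F$, the direction $v^j=e_j-b(e_j)$ adds a reservation for $j$ and offsets its expected load with marginal itineraries. We have
$$d_{\mathcal P}=\sum_{j\in\mathcal F}d_jv^j+b(d).$$
The next lemma shows that $\Gamma$ is much flatter in the directions $v^j$ than Lemma 1 alone implies. We prove it in Appendix A.

**Lemma 7** *Assume (B1) and (B3). For each plan $u$ with $|u-nw^*|\le n^{0.6}$, there is a vector $g(u)$ supported on $\mathcal P$ such that $|g_k(u)-\Delta_k\Gamma(u)|\le Cn^{-1/2}$ for $k\in\mathcal P$ and $|g(u)\cdot v^j|\le Cn^{-1/2}$ for $j\in\mathcal F$. For every integer vector $d$ with $d_{\mathcal Z}=0$ and $u+d\ge0$,*
$$|\Gamma(u+d)-\Gamma(u)-g(u)\cdot d|\le C\Big(\frac{1+|b(d)|^2}{\sqrt n}+\frac{|d_{\mathcal F}|^2}{n}\Big).$$

The next lemma describes the nearly optimal plans. We use it for both the upper and the lower bounds.

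**Lemma 8** *Assume (B1)–(B3). Let $m\in\mathcal M$ and let $u$ be $\varepsilon$-optimal for $m$, where $0\le\varepsilon\le\sqrt n$. Then the following hold.*

*(a) $|u_{\mathcal Z}|+|\ell(u)|\le C\sqrt n$ and $|u-nw^*|\le Cn^{0.55}$.*

*(b) $|\Delta_k\Gamma(u)|\le C(1+n^{1/4}\sqrt\varepsilon)/\sqrt n$ for all $k\in\mathcal P$.*

*(c) $|m_{\mathcal F}-u_{\mathcal F}|\le C\varepsilon$.*

**Proof** Let $z$ solve (1), and let $\sigma=c-A(s-z)\ge0$ be the empty seats. By (B2),
$$W(s)\le-x^*\cdot\sigma+\sum_{j\in\mathcal Z}\big[\bar f_j(s_j-z_j)-(\gamma_j-f_j)z_j\big]-\sum_{j\in\mathcal P}(\gamma_j-f_j+\bar f_j)z_j.$$
By (B1), the right side is at most $-\kappa(|s_{\mathcal Z}|+|A_0s-c_0|)$. Jensen's inequality gives $\Gamma(u)\le-\kappa(|u_{\mathcal Z}|+|\ell(u)|)$.

For comparison, choose a plan $u'$ with $u'_{\mathcal F}=m_{\mathcal F}$, $u'_{\mathcal Z}=0$ and $|\ell(u')|\le C$. It is within $Cn^{0.55}$ of $nw^*$, so $u'\le m$. Rounding $Qu'$ down and lowering its marginal components by a constant gives a vector $s'$ with $As'\le c$ and $W(s')\ge-C$. Since $W$ is Lipschitz, $\Gamma(u')\ge-C\sqrt n$. Using $G(u)\ge G(u')-\varepsilon$ in (7), we obtain
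$$|m_{\mathcal F}-u_{\mathcal F}|+|u_{\mathcal Z}|+|\ell(u)|\le C\sqrt n.\tag{8}$$
Together with the invertibility in (B1), this proves (a).

For $k\in\mathcal B$ and $l=\lfloor n^{1/4}\sqrt\varepsilon\rfloor+1$, both plans $u\pm le_k$ lie between $0$ and $m$. Lemma 1 then gives $l\,|\Delta_k\Gamma(u)|\le\varepsilon+Cl^2/\sqrt n$, which proves (b) on $\mathcal B$. The bound on $g(u)\cdot v^j$ in Lemma 7 extends it to $\mathcal F$.

Finally, choose an integer vector $d$ with $d_{\mathcal F}=m_{\mathcal F}-u_{\mathcal F}$, $d_{\mathcal Z}=0$ and $|b(d)|\le C$. The plan $u+d$ lies between $0$ and $m$. By (7), (8), Lemma 7 and part (b),
$$\varepsilon\ge G(u+d)-G(u)\ge\kappa|d_{\mathcal F}|-C\,\frac{|d_{\mathcal F}|+1+n^{1/4}\sqrt\varepsilon}{\sqrt n}.$$
Either $d_{\mathcal F}=0$ or $|d_{\mathcal F}|\ge1$. Since $n^{-1/4}\sqrt\varepsilon\le n^{-1/2}+\varepsilon$, part (c) follows. $\square$

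We divide the horizon into consecutive segments of lengths $h_0,\dots,h_K$. For a sufficiently large constant $M$, we call the schedule *admissible* if
$$h_k\ge M,\qquad h_{k+1}\ge M\sqrt{h_k\log h_k},\qquad\sum_{k=0}^K\frac1{h_k}\le1,\qquad\max_kh_k\ge M\sqrt n.$$
Let $k^*$ be the last segment with length at least $M\sqrt n$, and let $t^*=h_{k^*}+\dots+h_K$. The nominal acceptance probabilities are $\alpha_j=w^*_j/\lambda_j$. Fix $\bar\alpha>0$ such that $[\alpha_j-\bar\alpha,\alpha_j+\bar\alpha]\subset(0,1)$ for all $j\in\mathcal B$.

**Algorithm 2**

**Step 1.** Set the reference plan to $\bar u=nw^*$ and let $k=0$.

**Step 2.** If $k=k^*$, then draw a simulated completion $\hat N$. If $\hat N\in\mathcal M$, then reset $\bar u$ to $u^*(\hat N)$.

**Step 3.** Let $u^k$ be the reservations on hand, and let $\nu^k$ be the expected future reservations under the nominal probabilities. Compute $b^k=b(u^k+\nu^k-\bar u)$. For $j\in\mathcal B$, let $\alpha_j^k$ be the point of $[\alpha_j-\bar\alpha,\alpha_j+\bar\alpha]$ closest to $\alpha_j-b_j^k/\mu_j^k$, where $\mu^k_j$ is the expected number of requests for $j$ in segment $k$.

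**Step 4.** During segment $k$, accept all requests for $j\in\mathcal F$, and accept those for $j\in\mathcal B$ independently with probability $\alpha^k_j$. Accept a request for $j\in\mathcal Z$ only while $j$ has fewer than $\bar u_j$ reservations. If $k<K$, then increase $k$ by one and return to Step 2.

Apart from the booking limits on $\mathcal Z$, this is a randomized bid price policy of the form used by Kunnumkal and Topaloglu (2010). To see this, let $\theta$ be a smooth nondecreasing function that equals zero below $-\epsilon$ and one above $\epsilon$. By (B1), there are bid prices $x$ within $C\epsilon$ of $x^*$ that satisfy $\theta(f_j-a_j\cdot x)=\alpha_j^k$ on $\mathcal B$. For small $\epsilon$, the same expression equals one on $\mathcal F$ and zero on $\mathcal Z$. The booking limits admit $O(\sqrt n)$ low fare passengers, who may be worth accepting if they are cheap to deny.

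**Theorem 9** *Assume (B1)–(B3). There are constants $M$ and $C$ such that, for every admissible schedule, Algorithm 2 has*
$$\mathrm{Loss}\le C\Big(\frac{h_K}{\sqrt n}+\frac{t^*}{n}\Big).$$

**Proof** We first bound the final deviation $b^{K+1}=b(U-\bar u)$. Fix $j\in\mathcal B$, and let $\delta=\bar\alpha\underline\Lambda$ and $R_k=(|b_j^k|-\delta h_k)^+$. The correction in Step 3 leaves a deviation of at most $R_k$. Therefore, apart from the reset of $\bar u$,
$$|b_j^{k+1}|\le R_k+|\xi_k|.$$
Here, given the past, $\xi_k$ is a fixed linear combination of centered Poisson variables with means at most $\bar\Lambda h_k$.

By Lemma 8(a), the reset changes $b_j^{k^*}$ by at most $C\sqrt n$, which is at most $\delta h_{k^*}/2$ for large $M$. The deviation is zero before Step 2 is first executed. Hence, $R_0=0$ and
$$R_{k+1}\le R_k+\big(|\xi_k|-\delta h_{k+1}/2\big)^+\qquad\text{for }k<K.$$
Bernstein's inequality gives $\mathbb P\{|\xi_k|>y\}\le C\exp(-\kappa y\sqrt{\log h_k/h_k})$ for $y\ge\sqrt{h_k\log h_k}$. By admissibility, for large $M$, the last term in the recursion has second moment at most $1/h_k^2$. Minkowski's inequality then gives $\mathbb E\{R_K^2\}\le1$, so that
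$$\mathbb E\{|b^{K+1}|^2\}\le Ch_K.\tag{9}$$

With overwhelming probability, $\hat N\in\mathcal M$ and the booking limits on $\mathcal Z$ are reached, since they are at most $C\sqrt n$ and $h_{k^*}\ge M\sqrt n$. On this event, Lemma 8(c) gives $\bar u_{\mathcal F}=\hat N_{\mathcal F}$. Thus, $d=U-\bar u$ satisfies
$$d_{\mathcal Z}=0,\qquad d_{\mathcal F}=(N-\hat N)_{\mathcal F},\qquad b(d)=b^{K+1}.$$
Lemmas 7 and 8(b) give $|g(\bar u)|\le Cn^{-1/2}$. By (7) and Lemma 7,
$$G(U)\ge H(\hat N)+\sum_{j\in\mathcal F}\big[\bar f_jq_j+g(\bar u)\cdot v^j\big](N_j-\hat N_j)-C\Big(\frac{1+|b^{K+1}|^2}{\sqrt n}+\frac{|N-\hat N|^2}{n}\Big).$$
The terms $\bar f_jq_j(N_j-\hat N_j)$ have mean zero. The coefficient $g(\bar u)\cdot v^j$, which we set to zero when $\hat N\notin\mathcal M$, is a function of $\hat N$ bounded by $Cn^{-1/2}$. By Lemma 2, its term contributes $O(t^*/n)$, and so does the last term. The result follows from (9) and $\mathbb E\{H(\hat N)\}=\mathbb E\{H(N)\}$. $\square$

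Define $\tau_k=n^{2^{-k}}(\log n)^{1-2^{-k}}$, so that $\tau_0=n$ and $\tau_{k+1}=\sqrt{\tau_k\log n}$.

**Corollary 10** *Under (B1)–(B3), Algorithm 2 achieves the following losses.*

*(a) $O(n^{-1/2})$ with $O(\log\log n)$ recomputations.*

*(b) $O(\tau_K/\sqrt n)$ with any fixed number $K\ge0$ of recomputations.*

*(c) $O(\sqrt n/(K+1))$ with $K$ equally spaced recomputations, provided that $K+1\le\sqrt n/M$.*

**Proof** In (a) and (b), segment zero takes the time left over by the others. For (a), take $h_1=M\sqrt{n\log n}$ and $h_2=M\sqrt n$. Continue with $h_{k+1}=M\sqrt{h_k\log h_k}$ as long as this at least halves the length. The recursion stops after $O(\log\log n)$ steps with $h_K\le C$, and $t^*\le2M\sqrt n$.

For (b), take $h_k=M^2\tau_k$ for $1\le k\le K$. If $K\ge1$, then $t^*\le C\sqrt{n\log n}\le C\sqrt n\,\tau_K$, and if $K=0$, then $t^*=h_0=n$. For (c), we have $t^*=h_K=n/(K+1)$. All three schedules are admissible, so Theorem 9 applies. $\square$

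## 6 Lower Bounds

Throughout this section, we keep the scaling of Section 5, assume (B1) and use the minimum cost rule. We also assume that some fully accepted itinerary, which we label 1, uses a binding leg $i$. We first show that the curvature allowed by Lemma 1 is actually present.

**Lemma 11** *For every $R$, there is $\kappa>0$ such that $\Delta_1\Delta_1\Gamma(u)\le-\kappa/\sqrt n$ whenever $|u-nw^*|\le n^{0.6}$ and $|u_{\mathcal Z}|+|\ell(u)|\le R\sqrt n$.*

**Proof** Fix $\epsilon\in(0,1]$ and let $\sigma=\lfloor\epsilon\sqrt n\rfloor$. Define $D$ and $\Xi$ as in Lemma 3 with $x=Qu$ and $w=q_1\sigma e_1$. We evaluate $G(u+\sigma e_1)+G(u-\sigma e_1)-2G(u)$ in two ways, using the third difference bound in Lemma 1 and using (3). This gives
$$\sigma^2\,\Delta_1\Delta_1\Gamma(u)\le-\mathbb E\{\Xi\}+C\sigma^3/n+Cn^{1/4}.\tag{10}$$

The event that $\zeta_{\mathcal Z}\ge0$ and $|\zeta_{\mathcal F}|+|\zeta_{\mathcal Z}|\le\sqrt n$ has probability bounded away from zero. Given such values, the invertibility in (B1) shows that $(A_0(x+\zeta)-c_0)/\sqrt n$ falls in any fixed unit cube with probability bounded away from zero. When it does, $|\zeta|\le C\sqrt n$. The segment from $x-w+\zeta$ to $x+w+\zeta$ is then nonnegative and leaves the nonbinding legs strictly below capacity.

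Choose one cube for which all legs are below capacity along this segment. Then $D=0$. Choose another for which leg $i$ is above capacity and all other legs are strictly below capacity. By complementary slackness, every maximizer $\pi$ in (2) then has $\pi_i>0$ as its only nonzero component. There are finitely many vertices, so the slope of $\rho$ in coordinate 1 is bounded away from zero, and $D\ge\kappa\sigma$.

Both cubes can be chosen independently of $\epsilon$. Hence, $\operatorname{Var}(D)\ge\kappa\sigma^2$, and Lemma 3 gives $\mathbb E\{\Xi\}\ge\kappa\sigma^2/\sqrt n$. The result follows by dividing (10) by $\sigma^2$ and fixing a small $\epsilon$. $\square$

The next lemma shows that a change in the demand for itinerary 1 must be matched by different decisions for the other itineraries.

**Lemma 12** *Let $u$ and $u'$ be $\varepsilon$-optimal for $m\in\mathcal M$ and $m'\in\mathcal M$, respectively, where $\varepsilon\le\sqrt n$. With $\Upsilon=\sum_{j\ne1}|u_j-u_j'|$, we have*
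$$|m_1-m_1'|\le C\big(1+\Upsilon+n^{1/4}\sqrt\varepsilon\big).$$

**Proof** By Lemma 8(c) and $\varepsilon\le n^{1/4}\sqrt\varepsilon$, it is enough to bound $|u_1-u'_1|$. Lemma 8(a), applied to leg $i$, gives $|u_1-u_1'|\le C(\sqrt n+\Upsilon)$. This settles the case $\Upsilon\ge\sqrt n$.

Otherwise, $|u-u'|\le C\sqrt n$, and Lemma 11 applies with a fixed $R$ to all plans between $u$ and $u'$. We change coordinate 1 first and then the others, using Lemma 11 and Lemma 1, respectively. This gives
$$|\Delta_1\Gamma(u)-\Delta_1\Gamma(u')|\ge\big(\kappa|u_1-u_1'|-C\Upsilon\big)/\sqrt n.$$
Lemma 8(b) bounds the left side, and the result follows. $\square$

**Theorem 13** *Assume (B1) and the minimum cost rule, and suppose that a fully accepted itinerary uses a binding leg.*

*(a) Every policy has $\mathrm{Loss}\ge\kappa/\sqrt n$.*

*(b) For fixed $K\ge0$, every policy with $K$ recomputations has $\mathrm{Loss}\ge\kappa\,\tau_K/\sqrt n$, where $\kappa$ may depend on $K$.*

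*(c) For $1\le h\le n$, every policy that never recomputes after time $n-h$ has $\mathrm{Loss}\ge\kappa h/\sqrt n$.*

**Proof** Fix a window $(n-t,n-t']$ with $1\le t\le n$ and $0\le t'\le t/2$. We run the policy twice with the same seed and the same requests, except that the requests for itinerary 1 in the window are sampled independently. Let $X$ and $X'$ count them in the two runs.

Let $E$ be an event, determined by the seed and the history up to $n-t$, on which the policy does not recompute in the window. On $E$, the two runs make the same decisions for the other itineraries until $n-t'$. Thus, $\Upsilon$ is at most the number $Y$ of requests after $n-t'$. We have $Y\le Ct'$ with probability at least $1/2$, and $E$, $Y$ and $(X,X')$ are independent.

We apply Lemma 12 with $\varepsilon=t/\sqrt n$. For a suitable constant $C_1$, if these events occur, both demand vectors lie in $\mathcal M$ and $|X-X'|>C_1(t'+\sqrt t)$, then one of the two runs loses more than $\varepsilon$. Both runs have the same expected loss, so
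$$2\,\mathrm{Loss}\ge\frac t{\sqrt n}\Big[\tfrac12\,\mathbb P\{E\}\;\mathbb P\big\{|X-X'|>C_1(t'+\sqrt t)\big\}-2\,\mathbb P\{N\notin\mathcal M\}\Big].\tag{11}$$
The probability $\mathbb P\{|X-X'|>C_1\sqrt t\}$ is bounded away from zero uniformly in $t\ge1$. This follows from the central limit theorem for large $t$, and directly for bounded $t$. Taking $t=h$ and $t'=0$ proves (c).

For (a), take $t=1$ and $t'=0$, and instead let $E$ be the event that no other itinerary has a request in the window. This event is independent of $(X,X')$, has probability bounded away from zero and forces $\Upsilon=0$ under any policy. Thus, (11) still holds and gives (a).

For (b), fix a small $\epsilon>0$. Let $t_0=n$ and $t_{k+1}=\epsilon\sqrt{t_k\log n}$, so that $t_k\ge\epsilon^2\tau_k$. Let $E_k$ be the event that $k$ is the largest index in $\{0,\dots,K\}$ with $T_l\le n-t_l$ for all $l\le k$. Since $T_{k+1}$ is chosen at time $T_k$, this event is determined by time $n-t_k$. Some $E_k$ has probability at least $1/(K+1)$.

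If this index is $k=K$, then (11) with $t=t_K$ and $t'=0$ proves the claim. If $k<K$, then we use $t=t_k$ and $t'=t_{k+1}$. By Stirling's formula, a Poisson variable with mean $\mu$ exceeds $\mu+y$ with probability at least $\kappa\exp(-Cy^2/\mu)$ for $1\le\sqrt\mu\le y\le\mu$. Hence,
$$\mathbb P\big\{|X-X'|>C_1(t'+\sqrt t)\big\}\ge\kappa\,n^{-C_2\epsilon^2},$$
where $C_2$ does not depend on $\epsilon$. By (11), the loss is at least $\kappa\,\epsilon^2\,n^{-C_2\epsilon^2}\,\tau_{K-1}/\sqrt n$. Since $\tau_{K-1}/\tau_K=(n/\log n)^{2^{-K}}$, choosing $\epsilon$ with $C_2\epsilon^2<2^{-K}$ completes the proof. $\square$

Under the assumptions of Theorem 13, each bound in Corollary 10 is therefore tight. The optimal dynamic policy loses $\Theta(n^{-1/2})$, which is negligible relative to $\tau_K/\sqrt n$. Consequently, for fixed $K$, the best policy with $K$ recomputations also trails the optimal dynamic policy by $\Theta(\tau_K/\sqrt n)$.

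## 7 Conclusions

We showed that no-shows make advance knowledge of the demand asymptotically worthless in absolute terms. Under the minimum cost rule and for generic fares, two late recomputations give a vanishing loss for all capacities. For nondegenerate problems in which a fully accepted itinerary uses a binding leg, we also found the exact order of the loss for every fixed number of recomputations. These results suggest placing the recomputations close to departure instead of spreading them evenly.

Several questions remain. We do not know whether the exponent in Theorem 6 is sharp for degenerate capacities, and we do not treat tied fares or cancellations before departure. Our analysis needs every itinerary to keep a positive arrival rate until departure, and its constants depend on the network. Finally, our policies solve the static problem that defines $u^*(\cdot)$ exactly. It would be useful to know when a local method, such as the stochastic approximation algorithm of Kunnumkal and Topaloglu (2010), can take its place.

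## References

Arlotto, A. and Gurvich, I. (2019), 'Uniformly bounded regret in the multisecretary problem', *Stochastic Systems* **9**(3), 231–260.

Bertsimas, D. and Popescu, I. (2003), 'Revenue management in a dynamic network environment', *Transportation Science* **37**, 257–277.

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

Dai, J., Kleywegt, A. J. and Xiao, Y. (2019), 'Network revenue management with cancellations and no-shows', *Production and Operations Management* **28**(2), 292–318.

Delalande, A. and Mérigot, Q. (2023), 'Quantitative stability of optimal transport maps under variations of the target measure', *Duke Mathematical Journal* **172**(17), 3321–3357.

Erdelyi, A. and Topaloglu, H. (2010), 'A dynamic programming decomposition method for making overbooking decisions over an airline network', *INFORMS Journal on Computing* **22**(3), 443–456.

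Freund, D. and Zhao, J. (2023), 'Overbooking with bounded loss', *Mathematics of Operations Research* **48**(3), 1344–1363.

Goldstein, L. (2010), 'Bounds on the constant in the mean central limit theorem', *Annals of Probability* **38**(4), 1672–1689.

Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.

Kunnumkal, S., Talluri, K. and Topaloglu, H. (2012), 'A randomized linear programming method for network revenue management with product-specific no-shows', *Transportation Science* **46**(1), 90–108.

Kunnumkal, S. and Topaloglu, H. (2010), A stochastic approximation algorithm to compute bid prices for joint capacity allocation and overbooking over an airline network, Manuscript, Indian School of Business and Cornell University.

Li, G., Wang, Z. and Zhang, J. (2024), Infrequent resolving algorithm for online linear programming, arXiv:2408.00465.

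Pisier, G. (1986), Probabilistic methods in the geometry of Banach spaces, *in* '*Probability and Analysis*', Lecture Notes in Mathematics 1206, Springer, 167–241.

Reiman, M. I. and Wang, Q. (2008), 'An asymptotically optimal policy for a quantity-based network revenue management problem', *Mathematics of Operations Research* **33**(2), 257–282.

Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* **67**(3), 1368–1391.

## A Appendix: Proof of Lemma 7

Let $\mathcal U$ be the set of plans within $3\eta'n$ of $nw^*$. We take $\eta'>0$ small enough that, for $u\in\mathcal U$, the components $u_k$ with $k\in\mathcal P$ are of order $n$ and $|S(u)-nQw^*|\le\eta n/2$ with overwhelming probability. All differences and derivatives below are in the coordinates of $\mathcal P$. By Lemma 1, the second and third differences of $\Gamma$ on $\mathcal U$ are $O(n^{-1/2})$ and $O(n^{-1})$, respectively.

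In the first step, we fix $j\in\mathcal F$ and show that $\psi_j(u)=\sum_{k\in\mathcal P}v_k^j\Delta_k\Gamma(u)$ satisfies
$$|\psi_j(u)|\le Cn^{-1/2},\qquad|\Delta_k\psi_j(u)|\le Cn^{-1}\qquad\text{for }u\in\mathcal U,\ k\in\mathcal P.\tag{12}$$
Since $A_0$ has integer entries, $Qv^j$ is a multiple of an integer vector $z$ with $A_0z=0$ and $z_{\mathcal Z}=0$. By Lemma 1, $\psi_j(u)$ is the same multiple of $\mathbb E\{\sum_kz_k\Delta_kW(S(u))\}$.

Write $z=z^+-z^-$ with $z^\pm\ge0$. Telescoping from $s$ to $s+z^+$ and to $s+z^-$ gives
$$\sum_kz_k\Delta_kW(s)=W(s+z^+)-W(s+z^-)+W_2(s),$$
where $W_2(s)$ is a fixed finite sum of terms $\pm\Delta_k\Delta_lW(s+z')$ with $k,l\in\mathcal P$ and $z'\ge0$. The difference $W(s+z^+)-W(s+z^-)$ is bounded. By (B3), it vanishes at $s=S(u)$ with overwhelming probability. Applying Lemma 1 to the shifts of $W$ that appear in $W_2$ proves (12).

In the second step, we fix $u_{\mathcal Z}$ and extend functions from the lattice to real arguments. Let $\xi$ be the sum of four independent uniform vectors on $[-1/2,1/2]^{\mathcal P}$. Define $\tilde h(y)=\mathbb E\{h([y+\xi])\}$, where $[\cdot]$ rounds to the nearest lattice point. This is the usual B-spline extension, and it is three times continuously differentiable.

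Differentiating in a coordinate replaces one uniform variable by a unit difference. Thus, each derivative of $\tilde h$ of order at most three is an average of the corresponding differences of $h$ at points within a bounded distance. Within $2\eta'n$ of $nw^*$, we obtain
$$|\nabla^2\tilde\Gamma|\le Cn^{-1/2},\qquad|\nabla^3\tilde\Gamma|\le Cn^{-1},\qquad|\nabla\tilde\psi_j|\le Cn^{-1}.$$
At lattice points, $|\tilde\Gamma-\Gamma|\le Cn^{-1/2}$, because $[\xi]$ is bounded and has mean zero. We set $g(u)=\nabla\tilde\Gamma(u)$. Then $|g_k(u)-\Delta_k\Gamma(u)|\le Cn^{-1/2}$, and (12) gives $|g(u)\cdot v^j|\le Cn^{-1/2}$.

The extension commutes with integer shifts, so $\tilde\psi_j(y)=\sum_kv^j_k[\tilde\Gamma(y+e_k)-\tilde\Gamma(y)]$. Differentiating this identity and using the bound on the third derivatives gives
$$|\nabla^2\tilde\Gamma(y)\,v^j|\le Cn^{-1}.\tag{13}$$

In the third step, we prove the expansion. Write $d=v+b$, where $v=\sum_{j\in\mathcal F}d_jv^j$ and $b=b(d)$. If $|d|>\eta'n$, then the Lipschitz property bounds the error by
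$$C|d|\le C|d|^2/n\le C(|d_{\mathcal F}|^2+|b|^2)/n.$$
Otherwise, at every point of the segment from $u$ to $u+d$, the bound on $\nabla^2\tilde\Gamma$ and (13) give
$$|d^\top\nabla^2\tilde\Gamma\,d|\le|b^\top\nabla^2\tilde\Gamma\,b|+|(d+b)^\top\nabla^2\tilde\Gamma\,v|\le C\Big(\frac{|b|^2}{\sqrt n}+\frac{|d_{\mathcal F}|^2}{n}\Big).$$
The result follows from Taylor's theorem for $\tilde\Gamma$ and the bound on $|\tilde\Gamma-\Gamma|$ at the two endpoints. $\square$

## B Appendix: Results from Goldstein (2010) and Pisier (1986)

The first result is the mean central limit theorem in Goldstein (2010). Let $X_1,\dots,X_k$ be independent and identically distributed with mean zero and variance $\sigma^2>0$. Their sum can be coupled with a centered normal variable of variance $k\sigma^2$ so that the expected absolute difference is at most $\mathbb E\{|X_1|^3\}/\sigma^2$. For centered Bernoulli variables, this bound is at most one.

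The second result is Theorem 2.2 in Pisier (1986), applied to the absolute value function. Let $Z$ and $Z'$ be independent standard normal vectors and let $\phi$ be a Lipschitz function. With $\|\cdot\|$ denoting the Euclidean norm,
$$\mathbb E\{|\phi(Z)-\phi(Z')|\}\le\sqrt{\pi/2}\;\mathbb E\{\|\nabla\phi(Z)\|\}.$$
In Lemma 3, the function $\Theta(D)$ is Lipschitz because $D$ is bounded and Lipschitz and $\Theta$ is continuously differentiable.
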